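# Layer-wise training of deep generative models with deterministic inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arnold and Ollivier proved that a deep generative model can be trained one layer at a time while losing at most $\kappa$ nats of log-likelihood, where $\kappa$ is the Kullback–Leibler error of the upper layers on their target. Their theorem requires an essentially unrestricted inference model. We determine how much of this richness is needed. With a deterministic encoder and $\kappa=0$, the worst-case loss over all dimensions, datasets and generative layers is exactly one nat. For general $\kappa$ it is $\kappa+\log(1+\kappa)+c$ with $1\le c\le2$, and the lower bound also holds for encoders with independent random outputs. The size of the inference model matters more than its randomness. If it can store as many bits as $M$ of the $N$ data points and their codes, the minimax loss is $\log(N/M)-\log\log(1+N/M)+O(1)$.

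## Introduction

In layer-wise training, the bottom layer of a generative model is learned together with an inference model $q(h|x)$. The data are passed through $q$, and the resulting distribution of codes becomes the target of the upper layers. Arnold and Ollivier [2] showed that if $q$ is optimized without restriction, the loss with respect to the global optimum is at most the error made on this target. They point out that the bound does not apply to restricted $q$, and they recommend making $q$ as rich as one can.

Practical inference models are restricted in two ways. Their output is simple, typically one code or independent bits, and they have a limited number of parameters. We ask what remains of the guarantee under each restriction.

The question depends on a feature of the training criterion of [2]: each data point may be generated from the code of *any* data point. Auto-encoder and variational criteria omit these cross terms. For the variational criterion, one-shot coding theory shows that determinism costs up to the logarithm of the mutual information between data and codes [6, 9, 11]. To our knowledge this is also the best bound previously available for our question. We show that the cross terms remove the dependence on the mutual information altogether.

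Section 1 recalls the setting. In Section 2 we state the guarantee for deterministic encoders (Theorem 1) and prove its upper bound, by drawing one code per data point and keeping it fixed. We then improve it for datasets without repetitions, and discuss earlier work in Sections 2.4 and 2.5. In Section 3 we construct a dataset that gives the lower bound. Finally we determine the cost of limiting the size of the inference model (Theorem 9).

## 1 Inference models and the best latent marginal

### 1.1 Notation

The observed variable $x$ lies in $\{0,1\}^n$ and the hidden variable $h$ in $\mathcal H=\{0,1\}^m$. Logarithms are natural, $0\log0=0$, and $H$ denotes entropy.

The data distribution gives weights $p_1,\dots,p_N>0$ to distinct points $x_1,\dots,x_N$. A bottom layer is any conditional distribution $P_{\theta_I}(x|h)$. We write $K_i(h)=P_{\theta_I}(x_i|h)$ and assume that no $K_i$ vanishes identically. If the upper layers produce the distribution $P$ on $\mathcal H$, the data log-likelihood is

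$$L(P)=\sum_ip_i\log\sum_hK_i(h)P(h).$$

Following [2], a maximizer $\hat Q$ of $L$ is a *best latent marginal* (BLM), and $U=L(\hat Q)$ is the *BLM upper bound*. We call $U-L(P)$ the *loss* of $P$. When $\theta_I$ is chosen to maximize $U$, no setting of the whole network has log-likelihood above $U$. The loss then bounds the shortfall from the global optimum.

For an inference model $q$, set $q_i=q(\cdot|x_i)$. The target it passes to the upper layers is $q_{\mathcal D}=\sum_ip_iq_i$. We call $q$ *factorized* if each $q_i$ is a product distribution. This covers every network with deterministic inner layers and independent Bernoulli outputs. A *deterministic encoder* is the special case of a map $f$ from $x$ to $h$, with target

$$f_{\mathcal D}=\sum_ip_i\,\delta_{f(x_i)}.$$

### 1.2 Unrestricted inference

The variational bound of $q$, with $q_{\mathcal D}$ as the prior, is

$$B(q)=\sum_ip_i\sum_hq_i(h)\log\frac{K_i(h)\,q_{\mathcal D}(h)}{q_i(h)}.$$

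By Jensen's inequality, every $P$ satisfies

$$L(P)\ge B(q)-D_{\mathrm{KL}}(q_{\mathcal D}\|P).\tag{1}$$

In particular $B(q)\le L(q_{\mathcal D})\le U$.

Let $s_i=\sum_hK_i(h)\hat Q(h)$, and let $\hat q_i=K_i\hat Q/s_i$ be the posterior under the BLM. Substitution gives $B(\hat q)=U+D_{\mathrm{KL}}(\hat q_{\mathcal D}\|\hat Q)$. Therefore

$$\hat q_{\mathcal D}=\hat Q,\qquad B(\hat q)=U.\tag{2}$$

Together, (1) and (2) give the guarantee of [2, Theorem 1]: if $D_{\mathrm{KL}}(\hat q_{\mathcal D}\|P)\le\kappa$, the loss of $P$ is at most $\kappa$.

## 2 Deterministic layer-wise learning

### 2.1 A guarantee for deterministic encoders

A deterministic encoder generally cannot reproduce the BLM, because the weights of its atoms are dictated by the data. The next theorem measures the damage.

**Theorem 1.** *Fix a bottom layer, a data distribution and $\kappa\ge0$. There is a deterministic encoder $f$ such that every $P$ with $D_{\mathrm{KL}}(f_{\mathcal D}\|P)\le\kappa$ satisfies*

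$$U-L(P)\le\inf_{\lambda>1}\Big(\lambda\kappa+1+\log\frac{\lambda}{\lambda-1}\Big).\tag{3}$$

*In particular:*

- *For $\kappa=0$, the loss is at most one nat.*
- *For every $\kappa$, the loss is at most $\kappa+\log(1+\kappa)+2$.*

*Conversely, for all $\kappa\ge0$ and $\varepsilon>0$, there are a sigmoid bottom layer and a dataset on which every factorized $q$ admits a $P$ with $D_{\mathrm{KL}}(q_{\mathcal D}\|P)\le\kappa$ and*

$$U-L(P)\ge\kappa+\log(1+\kappa)+1-\varepsilon.\tag{4}$$

Thus the constant in the first item is optimal, and the second item is optimal to within one nat. The upper bound does not involve $n$, $m$, $N$ or the parameters of the layer.

The first item holds for each $\theta_I$. So maximizing the training criterion $L(q_{\mathcal D})$ jointly over $\theta_I$ and deterministic encoders also comes within one nat of its unrestricted maximum. The converse concerns a given bottom layer. Its loss is a shortfall from the global optimum whenever the upper model can represent the BLM.

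The encoder is found by a random construction that does not depend on $\kappa$. For this random encoder, the proof also gives (3) with the loss and the divergence replaced by their expectations, however $P$ is chosen after seeing $f$.

### 2.2 Frozen encoders

**Definition 2.** *To* freeze *an inference model $q$ is to draw $h_i\sim q_i$ independently for $i=1,\dots,N$, and to set $f(x_i)=h_i$.*

The upper bound follows from a statement valid for every $q$, optimal or not. Infima over $P$ are always taken over distributions with $D_{\mathrm{KL}}(f_{\mathcal D}\|P)<\infty$.

**Proposition 3.** *Let $f$ be obtained by freezing $q$, where $B(q)>-\infty$. For every $\lambda>1$,*

$$\mathbb E\,\inf_P\big[L(P)+\lambda D_{\mathrm{KL}}(f_{\mathcal D}\|P)\big]\ge B(q)-1-\log\frac\lambda{\lambda-1}.$$

Two things make this delicate. The infimum is inside the expectation, so $P$ may remove mass from exactly those codes that turned out to be useful. Also, the weights $p_i$ may lie on many scales, and a light point cannot rely on the single random code of a heavy point. We treat the points from lightest to heaviest, and compare the codes already drawn with a Poisson sample.

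For $\beta\in\mathbb R_+^{\mathcal H}$, let $\mathrm{Poi}(\beta)$ denote a vector of independent Poisson counts with means $\beta(h)$, independent of everything else. For a count vector $\zeta$, write $\zeta!=\prod_h\zeta(h)!$. Say that $V:\mathbb R_+^{\mathcal H}\to\mathbb R$ has *diminishing returns* if it is nondecreasing, concave, and

$$V(\Pi+a+b)+V(\Pi)\le V(\Pi+a)+V(\Pi+b)\qquad\text{for all }\Pi,a,b\in\mathbb R_+^{\mathcal H}.\tag{5}$$

We need the following facts, which are proved in Section 2.6.

**Proposition 4.** *Let $V$ have diminishing returns, let $\beta,\Pi\in\mathbb R_+^{\mathcal H}$, and let $z$ be a random point of $\mathcal H$ with law $\nu$.*

*(a) For $\epsilon>0$ and $0\le\gamma\le1$,*

$$\gamma\,\mathbb EV(\Pi+\epsilon\delta_z)+(1-\gamma)V(\Pi)\ge\mathbb EV\big(\Pi+\epsilon\,\mathrm{Poi}(\gamma\nu)\big).$$

*(b) $\mathbb EV(\epsilon\,\mathrm{Poi}(\beta/\epsilon))$ is nonincreasing in $\epsilon>0$.*

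*(c) A random count vector $\zeta$ with mean $\beta$ and finite variance satisfies*

$$H(\zeta)-\mathbb E\log\zeta!\le\sum_h\big(\beta(h)-\beta(h)\log\beta(h)\big),$$

*with equality for $\mathrm{Poi}(\beta)$.*

*(d) If $\eta=\mathrm{Poi}(\beta)+\delta_z$, then*

$$H(z|\eta)+\mathbb E\log\eta(z)\ge H(\nu)+\sum_h\nu(h)\int_0^1\log\big(\beta(h)+t\nu(h)\big)\,dt.$$

*Proof of Proposition 3.* Order the data so that $p_1\le\dots\le p_N$. Put $\gamma=1-1/\lambda$ and $c_\lambda=\lambda\log\lambda-(\lambda-1)\log(\lambda-1)$. For $Z>0$,

$$\min_{u>0}\big[\lambda\log(1+uZ)-\log u\big]=c_\lambda+\log Z.\tag{6}$$

For $0\le k\le N$, $u=(u_1,\dots,u_N)>0$ and $\Pi\in\mathbb R_+^{\mathcal H}$, define

$$A_k(h)=1+\sum_{i>k}u_iK_i(h),$$

$$\Psi_k(\Pi,u)=\sum_h\Pi(h)\log A_k(h)+\sum_{j>k}p_j\big[\lambda\log A_{j-1}(h_j)-\log u_j\big],$$

and $V_k(\Pi)=\inf_u\Psi_k(\Pi,u)$. The random function $V_k$ depends only on $h_{k+1},\dots,h_N$, and $V_N=0$. It is finite by (6), since $A_{j-1}(h_j)\ge1+u_jK_j(h_j)$ and $K_j(h_j)>0$ almost surely.

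*Step 1: reduction to $V_0(0)$.* Given $P$, let $y_i=\sum_hK_i(h)P(h)$, which is positive because $P(h_i)>0$. Choose $u_i=p_i/((\lambda-1)y_i)$. Then $\sum_hP(h)A_0(h)=1/\gamma$, so Jensen's inequality gives

$$\sum_jp_j\log A_{j-1}(h_j)\le\sum_hf_{\mathcal D}(h)\log A_0(h)\le D_{\mathrm{KL}}(f_{\mathcal D}\|P)-\log\gamma.$$

Also $-\sum_jp_j\log u_j=L(P)+H(p)+\log(\lambda-1)$. Hence

$$V_0(0)\le\inf_P\big[L(P)+\lambda D_{\mathrm{KL}}(f_{\mathcal D}\|P)\big]+H(p)+c_\lambda.\tag{7}$$

*Step 2: $V_k$ has diminishing returns.* It is an infimum of nondecreasing affine functions of $\Pi$, so it is nondecreasing and concave.

Write $u\wedge v$ and $u\vee v$ for the coordinatewise minimum and maximum. The inequality $g(u\wedge v)+g(u\vee v)\le g(u)+g(v)$ holds when $g$ is a concave function of a linear form with nonnegative coefficients. It is an equality for $g(u)=-\log u_j$. It therefore holds for $g=\Psi_k(\Pi,\cdot)$. Since $A_k(h)$ is nondecreasing in $u$, we obtain

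$$\Psi_k(\Pi+a+b,\,u\wedge v)+\Psi_k(\Pi,\,u\vee v)\le\Psi_k(\Pi+a,\,u)+\Psi_k(\Pi+b,\,v).$$

Taking the infimum over $u$ and $v$ proves (5).

*Step 3: eliminating one data point.* Set $F_k=\sum_{j\le k}p_jq_j$ and

$$W_0=\mathbb EV_0(0),\qquad W_k=\mathbb EV_k\big(\lambda p_k\,\mathrm{Poi}(\gamma F_k/p_k)\big)\quad(k\ge1).$$

Fix $k\ge1$. Let $\epsilon=\lambda p_k$, $\beta=\gamma F_{k-1}/p_k$, $\xi=\mathrm{Poi}(\beta)$ and $\eta=\xi+\delta_{h_k}$. Then

$$W_{k-1}\ge\mathbb EV_{k-1}(\epsilon\xi).\tag{8}$$

For $k=1$ this is an equality, since $\xi=0$. For $k>1$ it follows from Proposition 4(b), because $p_{k-1}\le p_k$.

From the definitions,

$$\Psi_{k-1}(\epsilon\xi,u)=\Psi_k(\epsilon\eta,u)+p_k\Big[\lambda\sum_h\eta(h)\log\Big(1+u_k\frac{K_k(h)}{A_k(h)}\Big)-\log u_k\Big].$$

The $\eta(h)$ are nonnegative integers, so $\prod_h(1+t_h)^{\eta(h)}\ge1+\sum_h\eta(h)t_h$ for all $t_h\ge0$. By (6), the bracket is thus at least $c_\lambda+\log\sum_h\eta(h)K_k(h)/A_k(h)$.

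Let $\pi$ be the conditional law of $h_k$ given $\eta$. By Jensen's inequality,

$$\log\sum_h\frac{\eta(h)K_k(h)}{A_k(h)}\ge G-\sum_h\pi(h)\log A_k(h),\qquad G=\sum_h\pi(h)\log\frac{\eta(h)K_k(h)}{\pi(h)}.$$

The term in $\log A_k$ can be absorbed into the first argument of $\Psi_k$. Taking the infimum over $u$ gives

$$V_{k-1}(\epsilon\xi)\ge V_k(\epsilon\eta-p_k\pi)+p_k(c_\lambda+G).\tag{9}$$

Since $\mathbb E[\xi|\eta]=\eta-\pi$, we have

$$\epsilon\eta-p_k\pi=\gamma\,\epsilon\eta+(1-\gamma)\,\mathbb E[\epsilon\xi\,|\,\eta],$$

which is in particular nonnegative. The function $V_k$ is independent of $(\xi,h_k)$. Concavity, followed by Proposition 4(a) with $\Pi=\epsilon\xi$, yields

$$\mathbb EV_k(\epsilon\eta-p_k\pi)\ge\gamma\,\mathbb EV_k(\epsilon\eta)+(1-\gamma)\,\mathbb EV_k(\epsilon\xi)\ge\mathbb EV_k\big(\epsilon\,\mathrm{Poi}(\beta+\gamma q_k)\big)=W_k.\tag{10}$$

*Step 4: summation.* We have $\mathbb EG=\mathbb E\log K_k(h_k)+H(h_k|\eta)+\mathbb E\log\eta(h_k)$. Apply Proposition 4(d), and use $\beta+tq_k\ge(\gamma/p_k)(F_{k-1}+tp_kq_k)$. With (8)–(10), this gives

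$$W_{k-1}-W_k\ge p_k\Big[c_\lambda+\log\frac\gamma{p_k}+\sum_hq_k(h)\log\frac{K_k(h)}{q_k(h)}\Big]+\sum_h\int_{F_{k-1}(h)}^{F_k(h)}\log s\,ds.$$

Now sum over $k$. Since $F_0=0$ and $F_N=q_{\mathcal D}$, the integrals add up to $\sum_hq_{\mathcal D}(h)\log q_{\mathcal D}(h)-1$. As $W_N=0$,

$$\mathbb EV_0(0)\ge c_\lambda+\log\gamma+H(p)+B(q)-1.$$

Comparison with (7) concludes the proof. ∎

*Proof of the upper bound in Theorem 1.* Take $q=\hat q$, so that $B(q)=U$ by (2). For $\kappa=0$, use $P=f_{\mathcal D}$ and let $\lambda\to\infty$. This gives $\mathbb EL(f_{\mathcal D})\ge U-1$, so some $f$ has loss at most 1.

For $\kappa>0$, the infimum in (3) is attained at some $\lambda$. For this $\lambda$, choose a realization of $f$ for which the infimum in Proposition 3 is at least its mean. The second item follows by evaluating (3) at $\lambda=1+1/\kappa$. ∎

### 2.3 Datasets without repetitions

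The term $\log(1+\kappa)$ is caused by unequal weights. These arise when observations are repeated, or when the encoder of a lower layer has merged some of them. With equal weights the term disappears, and one encoder serves for all $\kappa$.

**Proposition 5.** *Suppose $p_i=1/N$ for all $i$, and let $f$ be obtained by freezing $\hat q$. Then*

$$\mathbb E\,\inf_P\big[L(P)+D_{\mathrm{KL}}(f_{\mathcal D}\|P)\big]\ge U-1,\qquad \mathbb EL(f_{\mathcal D})\ge U-(1-\log2).$$

*Proof.* Let $\eta=Nf_{\mathcal D}$. Let $S(\eta)$ be the sum of $\prod_iK_i(h_i')$ over the tuples $(h'_1,\dots,h'_N)$ with count vector $\eta$. Expanding the product $e^{NL(P)}$ and keeping only these tuples gives $e^{NL(P)}\ge S(\eta)\prod_hP(h)^{\eta(h)}$. Since $k^k\ge k!$,

$$N\big[L(P)+D_{\mathrm{KL}}(f_{\mathcal D}\|P)\big]\ge\log S(\eta)+\log\eta!-N\log N.$$

Jensen's inequality, applied to the conditional law of $(h_1,\dots,h_N)$ given $\eta$, gives

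$$\mathbb E\log S(\eta)\ge\sum_i\big[\mathbb E\log K_i(h_i)+H(\hat q_i)\big]-H(\eta).$$

By Proposition 4(c), $\mathbb E\log\eta!-H(\eta)\ge N\log N-NH(\hat q_{\mathcal D})-N$. These three inequalities give the lower bound $B(\hat q)-1=U-1$.

For the second claim, fix $i$ and put $r=K_i/(Ns_i)$. By (2), $\hat q_i=Nr\hat Q$ and $\sum_{j\ne i}\hat q_j=N(1-r)\hat Q$. In particular $r\le1$ on the support of $\hat Q$. The probability of $x_i$ under the prior $f_{\mathcal D}$ is $s_i\sum_jr(h_j)$, so it suffices to show that $\mathbb E\log\sum_jr(h_j)\ge\log2-1$.

Let $a=r(h_i)\in(0,1]$. Applying Proposition 4(a) with $\gamma=1$ to each $j\ne i$ gives $\mathbb E\log\sum_jr(h_j)\ge\mathbb E\log(a+Y)$, where $Y=\sum_hr(h)\zeta(h)$ and $\zeta=\mathrm{Poi}(N(1-r)\hat Q)$.

Let $\phi(y)=\log y/(y-1)$. This function is decreasing, and we set $y\phi(y)=0$ at $y=0$. The Poisson identity $\mathbb E[\zeta(h)g(\zeta)]=\mathbb E\zeta(h)\cdot\mathbb Eg(\zeta+\delta_h)$ gives $\mathbb E[Y\phi(Y)]=\mathbb E[(1-a)\phi(Y+a)]$. Therefore

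$$\mathbb E\log(Y+a)=\mathbb E\big[Y\phi(Y+a)-Y\phi(Y)\big]\ge\mathbb E\big[\log(1+Y)-Y\phi(Y)\big].$$

Finally, $y\phi(y)-1$ is the mean of the logarithm between $1$ and $y$, so it is at most $\log\frac{1+y}2$. ∎

Thus, when the data points are distinct and the upper layers reach their target, determinism costs less than $0.31$ nats.

### 2.4 Relation with variational bounds and one-shot coding

For a deterministic encoder, $B(f)=\sum_ip_i\log K_i(f(x_i))-H(f_{\mathcal D})$. This is a reconstruction score minus the entropy of the code. Maximizing it is a quantization problem, and $U$ is the value of the corresponding rate–distortion problem [10].

Let $I$ be the mutual information between $x$ and $h$ under $\hat q$. The strong functional representation lemma of Li and El Gamal [11], which builds on [9], provides a random $f$ with $f(x_i)\sim\hat q_i$ and $\mathbb EH(f_{\mathcal D})\le I+\log(1+I)+O(1)$. By (1), this bounds the loss by

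$$\kappa+\log(1+I)+O(1).$$

Theorem 1 replaces $I$, which can be as large as $\log N$, by $\kappa$.

Flamich, Hill, Alajaji and Linder [6] recently determined the least possible $\mathbb EH(f_{\mathcal D})$ to within one nat, for every channel. Such refinements cannot give Theorem 1 through (1). Indeed, Remark 7 exhibits datasets on which $U-B(f)$ is arbitrarily large for every deterministic $f$.

### 2.5 Relation with mixture estimation and Nash welfare

The BLM is the nonparametric maximum likelihood estimator of a mixing distribution. Lindsay [12] showed that it can be chosen with at most $N$ atoms, and [13] applies this theory to deep latent variable models. For Gaussian layers, [17] bounds the error of using a given number of atoms, with constants that depend on the dimension. In these results the weights of the atoms are free, whereas here they are prescribed.

Freezing a posterior is the sampling step of the stochastic EM algorithm [3]. It is also the idea behind the one-sample estimate of the BLM bound tested in [2, Section 3.3.4]. Proposition 3 and concavity place the mean of $L(f_{\mathcal D})$ between $B(q)-1$ and $L(q_{\mathcal D})$, for every $q$.

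The quantity $e^L$ is a Nash welfare, with data points as agents and codes as public goods [5]. Eliminating the variables $u_k$ one at a time follows Gurvits's method for the capacity of a polynomial [7], which was brought to Nash welfare in [1]. The sum $S(\eta)$ is a permanent up to the factor $\eta!$, as in the study of permutation mixtures [8]. Step 2 is Topkis's lattice argument [16], and parts (a) and (b) of Proposition 4 are standard comparisons in the theory of stochastic orders [14].

### 2.6 Properties of Poisson counts

*Proof of Proposition 4.* The function $V$ is bounded below and grows at most linearly, so all expectations are finite.

(a) By repeated use of (5), every count vector $\zeta$ satisfies

$$V(\Pi+\epsilon\zeta)-V(\Pi)\le\sum_h\zeta(h)\big[V(\Pi+\epsilon\delta_h)-V(\Pi)\big].$$

Take expectations with $\zeta=\mathrm{Poi}(\gamma\nu)$.

(b) Let $\epsilon'\ge\epsilon$ and $\zeta=\mathrm{Poi}(\beta/\epsilon)$. Keep each point of $\zeta$ independently with probability $\epsilon/\epsilon'$. The result $\zeta'$ has law $\mathrm{Poi}(\beta/\epsilon')$, and $\mathbb E[\epsilon'\zeta'|\zeta]=\epsilon\zeta$. Apply Jensen's inequality.

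(c) The difference between the two sides is the Kullback–Leibler divergence of the law of $\zeta$ from that of $\mathrm{Poi}(\beta)$.

(d) Write $\eta=\xi+\delta_z$. Then $H(z|\eta)=H(\nu)+H(\xi)-H(\eta)$ and $\eta(z)=\eta!/\xi!$. The left side therefore equals

$$H(\nu)+\big[H(\xi)-\mathbb E\log\xi!\big]-\big[H(\eta)-\mathbb E\log\eta!\big].$$

Apply (c) to $\eta$, whose mean is $\beta+\nu$, and its equality case to $\xi$. The expression is at least $H(\nu)+\sum_h\int_{\beta(h)}^{\beta(h)+\nu(h)}\log s\,ds$, as claimed. ∎

## 3 Lower bounds and applications

### 3.1 The erasure layer

Both of our lower bounds use the same sigmoid layer. It has $n=2m$ visible units $x_{k,s}$, with $1\le k\le m$ and $s\in\{0,1\}$. They are independent given $h$, and

$$P_{\theta_I}(x_{k,s}=1\,|\,h)=\operatorname{sigm}\big(-w\,\mathbf 1_{h_k\ne s}\big).$$

The argument of the sigmoid is affine in $h$. In the limit $w=\infty$, the layer reveals each bit of $h$ with probability $1/2$.

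A *subcube* $C\subset\mathcal H$ is obtained by prescribing some bits of $h$. We identify it with the visible vector whose active units are these prescriptions. At $w=\infty$ we have $P_{\theta_I}(C|h)=2^{-m}\mathbf 1_{h\in C}$. For a dataset of subcubes $C_i$, this gives

$$L(P)=-m\log2+\sum_ip_i\log P(C_i).$$

It suffices to work at $w=\infty$. Indeed, as $w\to\infty$, $e^{L(P)}$ converges uniformly in $P$, and $e^U$ has a positive limit. A lower bound on the loss over any set of distributions $P$ therefore persists for large finite $w$, up to an arbitrarily small error.

### 3.2 The Tree dataset

Let $\alpha\ge1$ be the solution of $\alpha-1-\log\alpha=\kappa$. Then $\alpha\ge1+\kappa$, and so $\alpha=\kappa+1+\log\alpha\ge\kappa+1+\log(1+\kappa)$. The next statement therefore implies (4) and completes the proof of Theorem 1.

**Proposition 6.** *For every $\varepsilon>0$, there are an erasure layer and a dataset on which every factorized $q$ admits a $P$ with $D_{\mathrm{KL}}(q_{\mathcal D}\|P)\le\kappa$ and $U-L(P)\ge\alpha-\varepsilon$.*

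*Proof.* Take a complete $b$-ary tree with levels $1,\dots,T$, numbered from the leaves. Level $\ell$ has $N_\ell=b^{T-\ell}$ nodes. Each node $v$ of level $\ell$ is a data point of weight $p_v=1/(TN_\ell)$.

Call two nodes incomparable if they lie on no common path from a leaf to the root. For each incomparable pair $\{u,v\}$, reserve a separate block of $b$ hidden bits. The subcube $C_u$ prescribes zeros on this block, and $C_v$ prescribes ones. There are no other prescriptions. The subcubes are distinct, and those of incomparable nodes are disjoint. Moreover, every product distribution $\nu$ satisfies

$$\nu(C_u)\,\nu(C_v)\le4^{-b}\qquad(u,v\text{ incomparable}).\tag{11}$$

The subcubes along a path from a leaf to the root prescribe disjoint sets of bits, so they have a common point. Choosing such a point for a uniformly random leaf gives mass $1/N_\ell$ to each subcube of level $\ell$. Hence every $P$ satisfies

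$$U-L(P)\ge-\frac1T\sum_{\ell=1}^T\frac1{N_\ell}\sum_{v\text{ of level }\ell}\log\big(N_\ell P(C_v)\big).\tag{12}$$

Let $q$ be factorized. Let $\rho_\ell$ be the mean of $\alpha t^{\alpha-1}$ over $[(\ell-1)/T,\ell/T]$; such power profiles are the classical test functions for Hardy's inequality. Writing $\ell(u)$ for the level of $u$, set

$$P=\sum_u\rho_{\ell(u)}\,p_u\,q_u.$$

This is a probability distribution, and levels $1,\dots,\ell$ contribute mass $(\ell/T)^\alpha$ to it. By the log-sum inequality and Jensen's inequality,

$$D_{\mathrm{KL}}(q_{\mathcal D}\|P)\le-\frac1T\sum_\ell\log\rho_\ell\le-\int_0^1\log(\alpha t^{\alpha-1})\,dt=\kappa.$$

Call $v$ *exceptional* if $q_u(C_v)>2^{-b}$ for some $u$ of higher level. By (11), each $u$ makes at most one node of each level exceptional. The proportion $\sigma$ of exceptional nodes in level $\ell$ is thus at most $1/(b-1)$.

The subcubes of level $\ell$ are disjoint. The exceptional ones have total $P$-mass at most $1$, and the others have total mass at most $(\ell/T)^\alpha+b^T2^{-b}$. By concavity, the average over level $\ell$ in (12) is at most

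$$(1-\sigma)\log\frac{(\ell/T)^\alpha+b^T2^{-b}}{1-\sigma}+\sigma\log\frac1\sigma.$$

As $b\to\infty$, this tends to $\alpha\log(\ell/T)$, uniformly in $q$. The loss is therefore at least $\frac\alpha T\log(T^T/T!)-o(1)$. Since $\frac1T\log(T^T/T!)\to1$, it remains to take $T$ large and then $b$ large. ∎

**Remark 7.** On this dataset, with $w=\infty$, every deterministic encoder satisfies $U-B(f)\ge\log T-o(1)$ as $b\to\infty$.

Indeed, if $B(f)$ is finite, then $f(v)\in C_v$ for all $v$ and $B(f)=-m\log2-H(f_{\mathcal D})$. The distribution used for (12) gives $U\ge-m\log2-H(p)+\log T$. Thus $U-B(f)\ge\log T-H(v|f(v))$, where $v\sim p$. The nodes sharing a code lie on one path, so there are at most $T$ of them, and all but the highest are exceptional. Fano's inequality then gives $H(v|f(v))=o(1)$.

### 3.3 The size of the inference model

A frozen encoder is a table with $N$ entries. We now ask what can be done with a smaller description. For the variational bound, the analogous loss is the amortization gap, studied experimentally in [4]. In this section, datasets consist of $N$ distinct points of equal weight.

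**Definition 8.** *For an integer $1\le M\le N$, a family $\mathcal Q$ of inference models has* size $M$ *if it has at most $2^{M(n+m)+1}$ members. It may depend on the bottom layer, on $N$ and on $M$, but not on the dataset. Its loss on a dataset is $U-\max_{q\in\mathcal Q}L(q_{\mathcal D})$.*

Up to one bit, a member of $\mathcal Q$ takes as much storage as $M$ pairs $(x,h)$. Its architecture, randomness and running time are unrestricted. Set

$$R=N/M,\qquad\Lambda=\log(1+R),\qquad\omega=\log(R/\Lambda).$$

**Theorem 9.** *Let $1\le M\le N$.*

- *For every bottom layer, there is a family of deterministic encoders of size $M$ whose loss is at most $\omega+3$ on every dataset.*
- *For the erasure layer with $m\ge64\log_2(2N)$ and $w$ large enough, every family of size $M$ has loss at least $\omega-8$ on some dataset.*

The first item combines a list of $M$ stored codes, in the spirit of [15], with the best reconstruction code $h^*(x)\in\arg\max_hP_{\theta_I}(x|h)$. We write $K^*(x)=P_{\theta_I}(x|h^*(x))$.

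*Proof of the first item.* Draw $z_1,\dots,z_M$ independently from $\hat Q$, and put

$$\bar K(x)=\frac1M\sum_kP_{\theta_I}(x|z_k),\qquad t_i=\max\big(\bar K(x_i),\,K^*(x_i)/N\big).$$

Fix $i$. The variable $S=\sum_kK_i(z_k)/K^*(x_i)$ has mean $\mu=Ms_i/K^*(x_i)$, and

$$t_i/s_i\ge(1+RS)/(2R\mu).$$

The terms of $S$ are independent and lie in $[0,1]$. Replace each by a Bernoulli variable of the same mean, using concavity, and then by a Poisson variable, using Proposition 4(a). This gives $\mathbb E\log(1+RS)\ge\mathbb E\log(1+RZ)$, where $Z$ is Poisson with mean $\mu$. We claim that

$$\log(R\mu)-\mathbb E\log(1+RZ)\le\omega+\log2.$$

If $\mu\le1$, then $\Pr(Z\ge1)\ge\mu/2$. The left side is at most $\log(R\mu)-\mu\Lambda/2\le\log(2R/\Lambda)-1$.

If $\mu\ge1$, use $\log(1+RZ)\ge\mathbf 1_{Z\ge1}\log R+\log\frac{Z+1}2$. Since $\mathbb E\frac1{Z+1}\le1/\mu$, we have $\mathbb E\log(Z+1)\ge\log\mu$. The left side is then at most $e^{-1}\log R+\log2$. This suffices, because $\Lambda\le\sqrt R$ implies $\omega\ge\frac12\log R$.

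We can therefore fix $z_1,\dots,z_M$ so that

$$\frac1N\sum_i\log t_i\ge U-\omega-2\log2.\tag{13}$$

Call $x$ *covered* if $\bar K(x)\ge K^*(x)/N$, and let $\sigma$ be the proportion of covered data points. The encoder sends each uncovered data point $x_i$ to $h^*(x_i)$, which gives it probability at least $t_i$. For the covered points there are two cases.

If $\sigma N\ge M$, split $\{0,1\}^n$ into $M$ lexicographic intervals, each containing at least $\lfloor\sigma N/M\rfloor\ge\sigma N/(2M)$ covered data points. Send the covered points of the $k$-th interval to $z_k$. Each covered $x_i$ then has probability at least $\sigma t_i/2$. The cost relative to (13) is at most $\sigma\log(2/\sigma)<1$. This encoder is specified by $M$ codes and $M-1$ thresholds.

If $\sigma N<M$, apply Theorem 1 with $\kappa=0$ to the covered points alone, if there are any. Their BLM bound is at least their average of $\log\bar K(x_i)=\log t_i$. The resulting codes carry total weight $\sigma$ in the full dataset. The cost relative to (13) is thus at most $\sigma(1+\log(1/\sigma))\le1$. This encoder is $h^*$ modified by a list of $M$ pairs $(x,h)$, with repetitions allowed.

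There are at most $2^{M(n+m)}$ encoders of each kind, and the loss is at most $\omega+2\log2+1<\omega+3$. ∎

*Proof of the second item.* Let $J=\lceil200M\Lambda\rceil\le202M\Lambda$. If $J>N$, then $\omega<\log202<8$ and there is nothing to prove. Otherwise put $G=N/J$, and divide $\{1,\dots,N\}$ into $J$ clusters of at most $2G$ elements each.

Fix sets $\Gamma_1,\dots,\Gamma_N\subset\{1,\dots,m\}$ such that $|\Gamma_i\cap\Gamma_j|\ge m/8$ and $|\Gamma_i\setminus\Gamma_j|\ge m/8$ for all $i\ne j$. These exist because, by Hoeffding's inequality, uniformly random sets fail with probability at most $2N^2e^{-m/32}<1$.

Give each cluster an independent uniform center in $\mathcal H$. The $i$-th data point is the subcube $C_i$ that prescribes, on $\Gamma_i$, the bits of the center of its cluster. These points are distinct. Except with probability $N^22^{-m/8}\le2^{-8}$, subcubes from different clusters are disjoint.

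Fix $q\in\mathcal Q$. Say that $j$ *predicts* $i\ne j$ if $q(C_i|C_j)\ge1/N$, and call a cluster *learned* if it contains a predicted point. We bound the probability that at least $2s$ clusters are learned, where $s=50M$.

In that event, choose one predicted point $i$ in each learned cluster, together with a predictor $j$. Draw an arrow from the cluster of $j$ to that of $i$. Each cluster receives at most one arrow, so the cycles are disjoint. Deleting one arrow from each cycle of length at least two leaves at least $s$ arrows, with no cycles other than loops. We can therefore list pairs $(i_1,j_1),\dots,(i_s,j_s)$ such that $j_t$ predicts $i_t$, the $i_t$ lie in distinct clusters $c_t$, and $j_t$ lies in none of $c_{t+1},\dots,c_s$.

Consider a fixed list with this cluster structure. Reveal the centers of all other clusters, and then those of $c_1,\dots,c_s$ in order. At step $t$, if $j_t\in c_t$, reveal the bits in $\Gamma_{j_t}$ first. Then $C_{j_t}$ is known, while at least $m/8$ of the bits defining $C_{i_t}$ are still uniform. The possible values of $C_{i_t}$ are disjoint, so at most $N$ of them can be predicted. Step $t$ thus succeeds with conditional probability at most $N2^{-m/8}$.

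There are at most $N^{2s}$ lists. Hence $q$ learns at least $2s$ clusters with probability at most $(N^32^{-m/8})^s\le2^{-ms/16}$. Since $|\mathcal Q|\le2^{3mM+1}$, the probability that some member of $\mathcal Q$ does so is at most $2^{1-mM/8}\le2^{-7}$.

Fix a dataset for which subcubes from different clusters are disjoint and every $q\in\mathcal Q$ learns fewer than $100M$ clusters. The uniform distribution on the centers gives $U\ge-m\log2-\log J$. With $y_i=\sum_jq(C_i|C_j)=Nq_{\mathcal D}(C_i)$, we get

$$U-L(q_{\mathcal D})\ge\log G-\frac1N\sum_i\log y_i.$$

Outside the learned clusters, $y_i\le2$. The learned clusters contain a proportion $\sigma\le200M/J\le1/\Lambda$ of the data. Also $\sum_iy_i\le2GN$, because each $h$ lies in at most $2G$ subcubes. By concavity, and since $\log G\le\Lambda$,

$$\frac1N\sum_i\log y_i\le(1-\sigma)\log2+\sigma\log\frac{2G}\sigma\le\log2+1+\frac1e.$$

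As $\log G\ge\omega-\log202$, the loss is at least $\omega-7.4$ at $w=\infty$. There are finitely many datasets of $N$ subcubes, so by Section 3.1 a single finite $w$ gives $\omega-8$ for all families. ∎

## Conclusions

The layer-wise guarantee of [2] survives the restriction to deterministic encoders. The worst-case cost is exactly one nat when the upper layers reach their target. When they miss it by $\kappa$, the additional cost is $\log(1+\kappa)$ plus a constant between 1 and 2. This relies on letting data points share their codes, since the variational bound has no such property.

A limit on the size of the inference model, in contrast, has an unbounded cost, which Theorem 9 identifies up to an additive constant. In the worst case, a bounded loss requires storage proportional to the dataset. This gives a precise form to the advice to use rich inference.

These results concern the training log-likelihood. They do not provide efficient algorithms, since $\hat q$ and $h^*$ may be hard to compute. We have not determined the exact worst-case loss for $\kappa>0$. The value $\alpha$ in Proposition 6 is a natural candidate.
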